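\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amsthm,amssymb,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
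\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\loccto}{\xrightarrow{\textnormal{LOCC}}}
\newcommand{\septo}{\xrightarrow{\textnormal{SEP}}}

\title{Points of the asymptotic LOCC spectrum\\ that increase under separable operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare local operations and classical communication (LOCC) with separable operations, for conversions of pure states whose success probability may decay exponentially. The LOCC rates in this regime are governed by the asymptotic spectrum of Jensen and Vrana, in which each point has an order $\alpha\in[0,1]$. We construct two tripartite pure states such that a separable channel maps the first to the second, while every LOCC protocol converts $n$ copies of the first into $n$ copies of the second with exponentially small fidelity. This remains true if the protocol may borrow arbitrarily many GHZ states and consume $o(n)$ of them. It follows that for $k\ge2$ parties, all spectral points of order $\alpha$ are monotone under separable operations if and only if $k=2$ or $\alpha\in\{0,1\}$. For our pair of states, the largest increase in the logarithm of a spectral point of order $\alpha$ is $\min\{\alpha,1-\alpha\}$ up to constant factors. The local dimensions have to be sufficiently large, and we do not compute the constants.
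\end{abstract}

\section{Introduction}
This paper concerns the conversion of one finite dimensional $k$-partite pure state into another when many copies are available. Let $E^*(r,\psi,\phi)$ be the largest rate at which LOCC can produce exact copies of $\ket\phi$ from $n$ copies of $\ket\psi$, with success probability $2^{-rn+o(n)}$. Building on Strassen's theory of asymptotic spectra \cite{Strassen}, Jensen and Vrana \cite{JV} proved that
\begin{equation}\label{eq:rate}
E^*(r,\psi,\phi)=\inf_{f\in\Delta(\cS_k)}\frac{r\alpha(f)+\log f(\ket\psi)}{\log f(\ket\phi)}.
\end{equation}
Here $\Delta(\cS_k)$ is the asymptotic LOCC spectrum and $\alpha(f)\in[0,1]$ is the order of the spectral point $f$. They also showed that monotonicity under LOCC only has to be checked for two-outcome projective measurements by a single party \cite[Theorem 3.1]{JV}.

One may ask whether this local condition implies more. The natural candidate is monotonicity under separable operations, whose Kraus operators are tensor products but need not come from a protocol. The implication does hold in three cases. For $k=2$ the two classes produce the same ensembles from a pure state \cite{GG}. For $\alpha=0$ probabilities play no role, and both classes reduce to restriction of tensors. For $\alpha=1$ the only spectral point is the squared norm. If the implication held in general, any separable conversion between globally entangled pure states could be reproduced by LOCC on many copies, with a sublinear loss of copies and a subexponential loss of probability.

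We show that these three cases are the only ones. Let $\ket{a_t}\otimes\ket{b_t}$, $t=1,\ldots,9$, be the domino basis of Bennett et al.\ \cite{BDF}, let $q$ be a sufficiently large prime and let $\omega=e^{2\pi\mathrm i/q}$. Our states are
\begin{equation}\label{eq:states}
\begin{split}
\ket\psi&=\frac1{3q^{3/2}}\sum_{t=1}^9\sum_{i,j,l\in\Z_q}\omega^{ti(j+l)}\ket{a_t,i,j}\otimes\ket{b_t,j,l}\otimes\ket{l,i},\\
\ket\phi&=\frac1{q^{3/2}}\sum_{i,j,l\in\Z_q}\ket{i,j}\otimes\ket{j,l}\otimes\ket{l,i}.
\end{split}
\end{equation}
The target is a triangle of maximally entangled pairs, and a separable channel produces it from one copy of $\ket\psi$. In Theorem \ref{thm:domino} we prove that there is a constant $c>0$ with the following property. If an LOCC protocol receives $\ket\psi^{\otimes n}$ and an $M$-level GHZ state, and has to return $\ket\phi^{\otimes n}$ and an $M'$-level GHZ state, then its fidelity is at most
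\begin{equation}
64\max\{1,M/M'\}^2\,2^{-cn}.
\end{equation}
Because $M$ and $M'$ are arbitrary, this bound gives access to each order separately. In Theorem \ref{thm:order} we deduce that for every $\alpha\in(0,1)$
\begin{equation}
c\min\Big\{\alpha,\frac{1-\alpha}2\Big\}\le\max_{\substack{f\in\Delta(\cS_3)\\ \alpha(f)=\alpha}}\log\frac{f(\ket\phi)}{f(\ket\psi)}\le(\log9)\min\Big\{\alpha,\frac{1-\alpha}2\Big\}.
\end{equation}
In particular $E^*(r,\psi,\phi)<1$ for $0\le r<c$, although separable operations achieve rate $1$ with certainty. The spectral points are obtained by duality and are not explicit. They lie outside Vrana's family \cite{Vrana,BV}, as explained in Remark \ref{rem:known}. We do not compute $c$ or the required size of $q$.

Separable operations are known to be stronger than LOCC in several tasks involving a fixed number of copies. Examples are state discrimination \cite{BDF,CLMO}, the conversion of a mixed bipartite state into a pure one \cite{CD}, and deterministic conversions between pure states of three qutrits \cite{HSK}. The last of these is the closest precedent for our example. Such results do not control the exponent of the success probability. Indeed, Chitambar, Cui and Lo \cite{CCL} found transformations of tripartite states for which a gap exists for every number of copies but disappears in the asymptotic formulation. Asymptotic upper bounds, in turn, often hold for separable operations as well; a recent example is \cite{SE}. By our result, bounds of that kind cannot determine $E^*$ in general when $k\ge3$.

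The proof reduces conversion to state discrimination. The difficulty is that a pure state has no passive reference system: the parties may measure every register, and they may erase the label $t$ in \eqref{eq:states} instead of learning it. The phases $\omega^{tij}$ and $\omega^{tli}$ are designed to make this useless, and the resulting reduction (Theorem \ref{thm:reduction}) is our main technical contribution. The use of unitaries controlled by a label recalls the twisting of private states \cite{HHHO}. The discrimination bound that we then need follows from the change of measure method of Tyagi and Watanabe \cite{TW}, together with a separately convex function in the sense of Aumann and Hart \cite{AH}.

\section{Separable operations and the LOCC spectrum}
We begin by fixing notation and stating what we use from \cite{JV}. Logarithms are to base $2$. The semiring $\cS_k$ consists of the unnormalized $k$-partite vectors up to local isometries, with direct sum and tensor product. The integer $M$ is represented by $\ket{\GHZ_M}=\sum_{j=1}^M\ket{j\ldots j}$, and we write $\ket{G_M}=M^{-1/2}\ket{\GHZ_M}$ for the normalized state.

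LOCC channels have finitely many rounds and outcomes and may decrease the trace. Such a channel can be written as $\Lambda(\rho)=\sum_xK_x\rho K_x^*$, where $x$ is the transcript of all measurement outcomes, each $K_x$ is a tensor product of local operators, and $\sum_xK_x^*K_x\le I$. We write $\ket\psi\loccto\ket\phi$ if some LOCC channel maps $\ketbra\psi\psi$ to $\ketbra\phi\phi$. This preorder is compatible with sums and products \cite[Section 2]{JV}. The spectrum $\Delta(\cS_k)$ is the set of monotone semiring homomorphisms $\cS_k\to\R_{\ge0}$.

\begin{theorem}[{Jensen and Vrana \cite[Theorems 2.4, 2.16, 3.1 and Proposition 3.6]{JV}}]\label{thm:JV}
\leavevmode
\begin{enumerate}
\item $\Delta(\cS_k)$ is compact in the topology generated by the maps $f\mapsto f(\ket\psi)$.
\item Each $f\in\Delta(\cS_k)$ has an order $\alpha=\alpha(f)\in[0,1]$ such that $f(\sqrt p\ket\psi)=p^\alpha f(\ket\psi)$ for $p>0$. The only point of order $1$ is the squared norm.
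\item We have $f(\ket\psi)\ge f(\ket\phi)$ for all $f\in\Delta(\cS_k)$ if and only if
\[
\ket{\GHZ_2}^{\otimes o(l)}\otimes\ket\psi^{\otimes l}\loccto\ket\phi^{\otimes l}\qquad(l\to\infty).
\]
\end{enumerate}
\end{theorem}

The order $\alpha(f)=\log f(\sqrt2\ket{0\ldots0})$ is a continuous function of $f$, and
\begin{equation}\label{eq:ghzvalue}
f(\sqrt N\ket{G_M})=N^{\alpha(f)}M^{1-\alpha(f)}.
\end{equation}

\begin{definition}
We write $\ket\psi\septo\ket\phi$ if there are product operators $K_x$ with $\sum_xK_x^*K_x=I$, and a set $S$ of outcomes, such that $\sum_{x\in S}K_x\ketbra\psi\psi K_x^*=\ketbra\phi\phi$. A spectral point $f$ is monotone under separable operations if $\ket\psi\septo\ket\phi$ implies $f(\ket\psi)\ge f(\ket\phi)$.
\end{definition}

\begin{proposition}\label{prop:easy}
If $k=2$ or $\alpha(f)\in\{0,1\}$, then $f\in\Delta(\cS_k)$ is monotone under separable operations.
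\end{proposition}
\begin{proof}
Gheorghiu and Griffiths \cite{GG} proved that any ensemble obtained from a bipartite pure state by a trace preserving separable operation can also be obtained by LOCC. This settles $k=2$. If $\alpha(f)=1$, then $f$ is the squared norm, which cannot increase.

Let $\alpha(f)=0$ and $\ket\psi\septo\ket\phi\neq0$. Some $K_x\ket\psi$ is a nonzero multiple of $\ket\phi$. Rescaling the factors of $K_x$ to contractions gives $\ket\psi\loccto\sqrt p\ket\phi$ for some $p>0$, so $f(\ket\psi)\ge f(\ket\phi)$.
\end{proof}

\section{Twisted triangles}
In this section we attach a conversion problem to an arbitrary product basis, and bound its LOCC fidelity in terms of the probability of identifying a basis vector.

Let $d\ge2$ and $\cT=\{1,\ldots,d^2\}$. Let $(\ket{a_t}\otimes\ket{b_t})_{t\in\cT}$ be an orthonormal basis of $\C^d\otimes\C^d$, where $\ket{a_t}$ and $\ket{b_t}$ are unit vectors. For $t\in\cT^n$ put $\ket{a_t}=\ket{a_{t_1}}\otimes\cdots\otimes\ket{a_{t_n}}$, and similarly for $\ket{b_t}$. Let $\gamma_n$ be the supremum, over bipartite LOCC protocols, of the probability of identifying a uniformly random $t\in\cT^n$ from $\ket{a_t}\otimes\ket{b_t}$.

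Let $q>d^2$ be a prime and let $\ket\phi$ be the triangle in \eqref{eq:states}. We call the three parties Alice, Bob and Charlie. Define unitaries on $\C^q\otimes\C^q$ by $V_t\ket{i,j}=\omega^{tij}\ket{i,j}$.

\begin{definition}
The twisted triangle of the basis is the unit vector
\begin{equation}
\ket\psi=\frac1d\sum_{t\in\cT}\ket{a_t}\otimes\ket{b_t}\otimes(V_t\otimes I\otimes V_t)\ket\phi,
\end{equation}
where Alice holds $\ket{a_t}$ and Bob holds $\ket{b_t}$. We let $F_n(M,M')$ be the supremum of $\bra\Phi\Lambda(\ketbra\Psi\Psi)\ket\Phi$ over LOCC channels $\Lambda$, where
\[
\ket\Psi=\ket\psi^{\otimes n}\otimes\ket{G_M},\qquad\ket\Phi=\ket\phi^{\otimes n}\otimes\ket{G_{M'}}.
\]
\end{definition}

The product operators
\begin{equation}\label{eq:sepkraus}
K_t=(\bra{a_t}\otimes V_t^*)\otimes(\bra{b_t}\otimes I)\otimes V_t^*
\end{equation}
satisfy $\sum_tK_t^*K_t=I$ and $K_t\ket\psi=d^{-1}\ket\phi$. Hence $\ket\psi\septo\ket\phi$. For LOCC we prove the following bound, in which $h$ is the binary entropy.

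\begin{theorem}\label{thm:reduction}
Let $0<\delta\le1/2$ and let $q\ge d^{52/\delta}$ be a prime. Put $b_n=2^{1+n(h(\delta)+2\delta\log d)}$. Then for all positive integers $n,M,M'$
\begin{equation}
\sqrt{F_n(M,M')}\le\max\{1,M/M'\}\big(b_n\sqrt{\gamma_n}+6d^{-n}\big).
\end{equation}
\end{theorem}

For the rest of the section we fix $\delta$, $q$ and $n$ as in the theorem, and set
\[
D=q^n,\qquad\epsilon=d^{-4n},\qquad R=\epsilon^{-2}.
\]
Each party's share of $\ket\phi^{\otimes n}$ lives on $\cH=\C^D\otimes\C^D$, with one factor for each neighbour. For $t\in\cT^n$ we regard $V_t=V_{t_1}\otimes\cdots\otimes V_{t_n}$ as an operator on $\cH$. We write $\tau$ for the normalized trace, $\langle X,Y\rangle=\tau(X^*Y)$ and $\norm X_2^2=\langle X,X\rangle$. The operator norm is $\norm X_\infty$.

An operator $X$ on $\cH$ has a Schmidt decomposition $X=\sum_m\sigma_mP_m\otimes Q_m$, where $\sigma_1\ge\sigma_2\ge\cdots\ge0$ and the families $(P_m)$ and $(Q_m)$ are orthonormal. We define
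\begin{equation}
[X]=\sum_{m\le R}\sigma_mP_m\otimes Q_m,\qquad\ell(X)=\norm{[X]}_2.
\end{equation}
The first lemma says that, up to a small error, only the truncated operators contribute to an overlap with the triangle.

\begin{lemma}\label{lem:triangle}
For all operators $X,Y,Z$ on $\cH$
\begin{equation}
\big|\bra\phi^{\otimes n}(X\otimes Y\otimes Z)\ket\phi^{\otimes n}\big|\le\big(\ell(X)\ell(Z)+2\epsilon\norm X_2\norm Z_2\big)\norm Y_2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\widetilde X$ be the matrix with entries $\widetilde X_{(i,i'),(j,j')}=D^{-1}\bra{i,j}X\ket{i',j'}$. Its singular values are the $\sigma_m$, and its Frobenius norm is $\norm X_2$. The overlap equals $\Tr(\widetilde X\widetilde Y\widetilde Z)$.

Write $\widetilde X=X_0+X_1$, where $X_0$ corresponds to $[X]$. Then $X_0$ has Frobenius norm $\ell(X)$, and $\norm{X_1}_\infty\le R^{-1/2}\norm X_2=\epsilon\norm X_2$. Decompose $\widetilde Z=Z_0+Z_1$ in the same way. Now
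\[
\Tr(\widetilde X\widetilde Y\widetilde Z)=\Tr(X_0\widetilde YZ_0)+\Tr(X_1\widetilde Y\widetilde Z)+\Tr(X_0\widetilde YZ_1).
\]
We bound the first term by the product of the three Frobenius norms. In the other two terms we use the operator norm for $X_1$ or $Z_1$, and the Frobenius norm for the remaining factors.
\end{proof}

The second lemma shows that removing the twist $V_t$ amounts to guessing $t$. The reason is that, for distant $s$ and $t$, the unitary $V_t^*V_s$ is almost orthogonal to every product operator.

\begin{lemma}\label{lem:bessel}
Let $u>0$ and let $(X_t)_{t\in\cT^n}$ be operators on $\cH$ with $\norm{X_t}_\infty\le u$. There are operators $E_t$ with $\norm{E_t}_2\le1$ such that
\begin{align}
\ell(X_tV_t)&\le|\langle E_t,X_t\rangle|+\epsilon u&&\text{for all }t,\label{eq:detect}\\
\sum_t|\langle E_t,Y\rangle|^2&\le b_n\norm Y_2^2&&\text{for all operators }Y\text{ on }\cH.\label{eq:bessel}
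\end{align}
\end{lemma}
\begin{proof}
Put $L_t=[X_tV_t]$ and $\ell_t=\norm{L_t}_2$, and define
\[
E_t=\frac{L_tV_t^*}{\max\{\ell_t,\epsilon u\}}.
\]
Since $\langle L_tV_t^*,X_t\rangle=\langle L_t,X_tV_t\rangle=\ell_t^2$, inequality \eqref{eq:detect} holds.

Let $s,t\in\cT^n$ have Hamming distance $\dist(s,t)$. Arrange the diagonal entries $\bra{i,j}V_t^*V_s\ket{i,j}$ in a $D\times D$ matrix indexed by $i$ and $j$. This matrix is a tensor product of $\dist(s,t)$ Fourier matrices of norm $\sqrt q$ and $n-\dist(s,t)$ all-ones matrices of norm $q$. The diagonal of an operator $P$ on $\C^D$ has Euclidean norm at most $\sqrt D\norm P_2$. Therefore
\begin{equation}\label{eq:fourier}
|\tau(V_t^*V_s(P\otimes Q))|\le q^{-\dist(s,t)/2}\norm P_2\norm Q_2
\end{equation}
for all operators $P,Q$ on $\C^D$.

Write $L_s=\sum_{m\le R}\sigma_mP_m\otimes Q_m$ and $L_t=\sum_{m\le R}\sigma'_mP'_m\otimes Q'_m$. We have
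\[
\sigma_mP_m=(\id\otimes\tau)\big((I\otimes Q_m^*)X_sV_s\big),
\]
and so $\norm{\sigma_mP_m}_\infty\le u\,\tau(|Q_m|)\le u$. In the same way $\norm{\sigma'_{m'}Q'_{m'}}_\infty\le u$. The operator $L_s^*L_t$ is thus a sum of at most $R^2$ products
\[
(\sigma_mP_m)^*P'_{m'}\otimes Q_m^*(\sigma'_{m'}Q'_{m'}),
\]
in each of which both tensor factors have $2$-norm at most $u$. Since $\langle L_sV_s^*,L_tV_t^*\rangle=\tau(V_t^*V_sL_s^*L_t)$, inequality \eqref{eq:fourier} gives
\[
|\langle E_s,E_t\rangle|\le R^2\epsilon^{-2}q^{-\dist(s,t)/2}=d^{24n}q^{-\dist(s,t)/2}.
\]

If $\dist(s,t)>\delta n$, this is at most $d^{-2n}$ by the choice of $q$. For fixed $s$ there are at most $2^{nh(\delta)}d^{2\delta n}=b_n/2$ strings $t$ within distance $\delta n$, and for these we use $|\langle E_s,E_t\rangle|\le1$. The absolute values in each row of the Gram matrix of $(E_t)$ therefore sum to at most $b_n/2+1\le b_n$. Hence its operator norm is at most $b_n$, which is \eqref{eq:bessel}.
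\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Put $\mu=M/M'$, and consider an LOCC channel with nonzero Kraus operators $K_x=A_x\otimes B_x\otimes C_x$. We estimate $\bra\Phi K_x\ket\Psi$ for a fixed transcript $x$, which we mostly drop from the notation. Let $w_A=\tau(A^*A)$, define $w_B$ and $w_C$ likewise, and put $w_x=w_Aw_Bw_C$. This is the probability of $x$ on the maximally mixed input, so $\sum_xw_x\le1$.

We first remove the large singular values of $A$ and $C$. Set
\[
u_A^2=d^{3n}\mu w_A,\qquad u_C^2=d^{3n}\mu w_C.
\]
Let $\Pi_A$ be the spectral projection of $AA^*$ for the eigenvalues above $u_A^2$, and define $\Pi_C$ likewise. We have $\Tr A^*A=d^nD^2Mw_A$ and $\Tr C^*C=D^2Mw_C$, so both projections have rank at most $d^{-2n}D^2M'$. The operators $A'=(I-\Pi_A)A$ and $C'=(I-\Pi_C)C$ have operator norms at most $u_A$ and $u_C$. The one-party marginals of $\ket\Phi$ are maximally mixed in dimension $D^2M'$. Applying the two projections $I-\Pi_A$ and $I-\Pi_C$ therefore changes $\ket\Phi$ by a vector of squared norm at most $2d^{-2n}$, and
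\begin{equation}\label{eq:cut}
|\bra\Phi K_x\ket\Psi|\le|\bra\Phi(A'\otimes B\otimes C')\ket\Psi|+\sqrt2\,d^{-n}\norm{K_x\ket\Psi}.
\end{equation}

Next we expand in the GHZ registers. For $1\le j\le M$, $1\le j'\le M'$ and $t\in\cT^n$, define operators on $\cH$ by
\[
X_t^{j'j}=\bra{j'}A'\ket{a_t,j},\qquad Y_t^{j'j}=\bra{j'}B\ket{b_t,j},\qquad Z^{j'j}=\bra{j'}C'\ket j.
\]
Then
\begin{equation}\label{eq:expand}
\bra\Phi(A'\otimes B\otimes C')\ket\Psi=\frac1{d^n\sqrt{MM'}}\sum_{j,j',t}\bra\phi^{\otimes n}\big(X_t^{j'j}V_t\otimes Y_t^{j'j}\otimes Z^{j'j}V_t\big)\ket\phi^{\otimes n}.
\end{equation}
For each pair $j,j'$ we apply Lemma \ref{lem:bessel} twice. The family $(X_t^{j'j})_t$, with $u=u_A$, gives operators $E_t^{j'j}$. The constant family $(Z^{j'j})_t$, with $u=u_C$, gives operators $\hat E_t^{j'j}$. Put
\[
e_t^{j'j}=|\langle E_t^{j'j},X_t^{j'j}\rangle|,\qquad z_t^{j'j}=|\langle\hat E_t^{j'j},Z^{j'j}\rangle|.
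\]
Omitting indices, we get from \eqref{eq:detect}, $e\le\norm X_2$ and $\ell(ZV_t)\le\norm Z_2$ that
\[
\ell(XV_t)\ell(ZV_t)\le ez+\epsilon u_C\norm X_2+\epsilon u_A\norm Z_2.
\]
Also $2\norm X_2\norm Z_2\le u_C\norm X_2+u_A\norm Z_2$. By Lemma \ref{lem:triangle}, each term of the sum in \eqref{eq:expand} has absolute value at most
\begin{equation}\label{eq:term}
ez\norm Y_2+2\epsilon\big(u_C\norm X_2+u_A\norm Z_2\big)\norm Y_2.
\end{equation}

Since the product basis is complete, $\sum_t\ketbra{a_t}{a_t}=\sum_t\ketbra{b_t}{b_t}=d^nI$. The sums of $\norm X_2^2$, $\norm Y_2^2$ and $\norm Z_2^2$ over $j,j',t$ are therefore at most $d^{2n}Mw_A$, $d^{2n}Mw_B$ and $d^{2n}Mw_C$. By the Cauchy--Schwarz inequality, the second summand of \eqref{eq:term} contributes to \eqref{eq:expand} at most
\[
\frac{2\epsilon\,d^{2n}M}{d^n\sqrt{MM'}}\cdot2\sqrt{d^{3n}\mu w_x}=4\mu d^{-3n/2}\sqrt{w_x}.
\]
Together with \eqref{eq:cut}, this gives
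\begin{equation}\label{eq:three}
|\bra\Phi K_x\ket\Psi|\le m_x+4\mu d^{-3n/2}\sqrt{w_x}+\sqrt2\,d^{-n}\norm{K_x\ket\Psi},
\end{equation}
where
\[
m_x=\frac1{d^n\sqrt{MM'}}\sum_{j,j',t}e_t^{j'j}z_t^{j'j}\norm{Y_t^{j'j}}_2.
\]

It remains to relate $m_x$ to state discrimination. Let $\pi$ be the maximally mixed state on $\cH$, and put
\begin{align*}
p_B(x|j,t)&=\Tr B\big(\ketbra{b_t}{b_t}\otimes\pi\otimes\ketbra jj\big)B^*=\sum_{j'}\norm{Y_t^{j'j}}_2^2,\\
p_C(x|j)&=\Tr C\big(\pi\otimes\ketbra jj\big)C^*\ge\sum_{j'}\norm{Z^{j'j}}_2^2.
\end{align*}
Define positive operators $N_{x,j,t}$ on $(\C^d)^{\otimes n}$ by
\[
\bra vN_{x,j,t}\ket v=\frac1{b_n}\sum_{j'}\big|\big\langle E_t^{j'j},\bra{j'}A'\ket{v,j}\big\rangle\big|^2.
\]
Then $\sum_{j'}(e_t^{j'j})^2=b_n\bra{a_t}N_{x,j,t}\ket{a_t}$, and \eqref{eq:bessel} gives $\sum_{j',t}(z_t^{j'j})^2\le b_np_C(x|j)$. We apply the Cauchy--Schwarz inequality to the sum over $j$ and then to the sum over $j',t$, and obtain
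\begin{equation}\label{eq:main}
m_x^2\le\frac{b_n^2}{M'}\sum_{j=1}^M\frac1{d^{2n}}\sum_t\bra{a_t}N_{x,j,t}\ket{a_t}\,p_B(x|j,t)\,p_C(x|j).
\end{equation}

Fix $j$ and consider the following protocol for identifying $t$ from $\ket{a_t}\otimes\ket{b_t}$. Each party prepares $\pi\otimes\ketbra jj$ locally, with Alice keeping a purification of her copy of $\pi$. They then run the given protocol. Charlie has no input and shares no entanglement, so Alice can simulate him. For the transcript $x$, let $\hat A_x$ be the linear map from Alice's input vector to her final vector, including the purifying system. By \eqref{eq:bessel},
\[
\sum_t\bra vN_{x,j,t}\ket v\le\sum_{j'}\norm{\bra{j'}A'\ket{v,j}}_2^2\le\bra v\hat A_x^*\hat A_x\ket v.
\]
Hence there are positive operators $O_t$ with $\sum_tO_t\le I$ and $\hat A_x^*O_t\hat A_x=N_{x,j,t}$. Alice measures $(O_t)$ and announces the outcome as her guess. This is a bipartite LOCC protocol, so its success probability satisfies
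\[
\frac1{d^{2n}}\sum_{x,t}\bra{a_t}N_{x,j,t}\ket{a_t}\,p_B(x|j,t)\,p_C(x|j)\le\gamma_n.
\]

Summing \eqref{eq:main} over $x$ now gives $\sum_xm_x^2\le\mu b_n^2\gamma_n$. By \eqref{eq:three} and the triangle inequality in $\ell^2$,
\[
\Big(\sum_x|\bra\Phi K_x\ket\Psi|^2\Big)^{1/2}\le b_n\sqrt{\mu\gamma_n}+4\mu d^{-3n/2}+\sqrt2\,d^{-n},
\]
which implies the theorem.
\end{proof}

\section{Example: The domino basis}
With the abbreviation $\ket{i\pm j}=(\ket i\pm\ket j)/\sqrt2$, the domino basis \cite{BDF} of $\C^3\otimes\C^3$ is
\begin{equation}
\ket1\ket1,\qquad\ket0\ket{0\pm1},\qquad\ket2\ket{1\pm2},\qquad\ket{1\pm2}\ket0,\qquad\ket{0\pm1}\ket2.
\end{equation}
Its twisted triangle is the state $\ket\psi$ in \eqref{eq:states}. This section proves the following bound.

\begin{theorem}\label{thm:domino}
There is a constant $c>0$ such that, for every sufficiently large prime $q$, the states \eqref{eq:states} satisfy
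\begin{equation}
F_n(M,M')\le64\max\{1,M/M'\}^2\,2^{-cn}
\end{equation}
for all positive integers $n,M,M'$.
\end{theorem}

We need to know that $\gamma_n$ decays exponentially. The inequality $\gamma_1<1$ is known \cite{BDF,CLMO}, but for general ensembles a single-copy gap does not imply such a decay \cite{AK}. We therefore give a proof.

Call a product basis \emph{irreducible} if the only operators of the form $H\otimes I$ or $I\otimes H$ that are diagonal in it are the scalars. The domino basis is irreducible. Indeed, in either case $\ket0$, $\ket1$, $\ket2$, $\ket{0+1}$ and $\ket{1+2}$ would all be eigenvectors of $H$.

\begin{lemma}\label{lem:witness}
For an irreducible product basis there is a smooth function $\Gamma(\rho,\sigma)$ on pairs of Hermitian $d\times d$ matrices of trace one with the following properties. It is convex in each argument separately, it vanishes at every $(\ketbra{a_t}{a_t},\ketbra{b_t}{b_t})$, and it is positive at $(I/d,I/d)$.
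\end{lemma}
\begin{proof}
Let $\cD$ be the map that deletes the off-diagonal entries in the product basis, and put $\Gamma_0(\rho,\sigma)=\norm{(\id-\cD)(\rho\otimes\sigma)}_2^2$. This function is separately convex. It vanishes at the basis states and at $(I/d,I/d)$.

The second derivative of $\Gamma_0$ with respect to $\rho$, in a traceless direction $H$, is $2\norm{(\id-\cD)(H\otimes\sigma)}_2^2$. By irreducibility this is positive when $\sigma=I/d$ and $H\ne0$. The same holds with the arguments exchanged. By compactness of the set of unit directions, both partial Hessians are uniformly positive definite on a neighbourhood of $(I/d,I/d)$. We choose this neighbourhood small enough to contain no pair of pure states.

Let $\Gamma_1$ be a smooth function with compact support in the neighbourhood, such that $\Gamma_1(I/d,I/d)=1$. Then $\Gamma=\Gamma_0+\eta\Gamma_1$ has the required properties for small $\eta>0$.
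\end{proof}

We will turn a quantum protocol into a classical one and then change the measure, as in \cite{TW}. Let $Q$ be a joint distribution of finite random variables $Z,X,Y$ and messages $T=(T_1,\ldots,T_L)$, where $X$ and $Y$ take values in the same set $\mathcal A$. Define
\begin{equation}\label{eq:defect}
\begin{split}
\mathsf d(X,Y|Z)={}&2\log|\mathcal A|-H(XY|Z)\\
&+\sum_{r\text{ odd}}I(T_r:Y|XZT_{<r})+\sum_{r\text{ even}}I(T_r:X|YZT_{<r}).
\end{split}
\end{equation}
This quantity measures how far $Q$ is from a protocol with independent uniform inputs. More precisely, the chain rule shows that it equals the relative entropy $D(Q\Vert Q')$, where
\begin{equation}\label{eq:protocol}
Q'(z,x,y,m)=\frac{Q(z)}{|\mathcal A|^2}\prod_{r\text{ odd}}Q(m_r|x,z,m_{<r})\prod_{r\text{ even}}Q(m_r|y,z,m_{<r}).
\end{equation}
Conditional distributions that $Q$ leaves undefined are chosen arbitrarily. The next lemma is a form of the standard single-letterization based on the Csisz\'ar sum identity; see \cite{CK,TW}.

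\begin{lemma}\label{lem:chain}
Let $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ take values in $\cX^n$, and put $Z_i=(X_{<i},Y_{>i})$. For any joint distribution of $X,Y,T$ we have $\sum_i\mathsf d(X_i,Y_i|Z_i)\le2\,\mathsf d(X,Y)$.
\end{lemma}
\begin{proof}
For a random variable $W$ let $J(W)=\sum_{i<j}I(X_j:Y_i|X_{<j}Y_{>i}W)$. Summing over either index with the chain rule gives
\[
J(W)=\sum_iI(X_{>i}:Y_i|X_iZ_iW)=\sum_iI(Y_{<i}:X_i|Y_iZ_iW).
\]
We expand each of $I(T_rX_{>i}:Y_i|X_iZ_iT_{<r})$ and $I(T_rY_{<i}:X_i|Y_iZ_iT_{<r})$ in two ways, and sum over $i$. This yields
\begin{align*}
\sum_iI(T_r:Y_i|X_iZ_iT_{<r})&=I(T_r:Y|XT_{<r})+J(T_{<r})-J(T_{\le r}),\\
\sum_iI(T_r:X_i|Y_iZ_iT_{<r})&=I(T_r:X|YT_{<r})+J(T_{<r})-J(T_{\le r}).
\end{align*}
The terms involving $J$ telescope over $r$, and $J\ge0$. So the message terms of $\sum_i\mathsf d(X_i,Y_i|Z_i)$ exceed those of $\mathsf d(X,Y)$ by at most $J(\emptyset)$.

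Moreover $\sum_iH(X_i|Y_iZ_i)=H(X|Y)+J(\emptyset)$ and $\sum_iH(Y_i|Z_i)\ge H(Y|X)$. Therefore
\begin{align*}
J(\emptyset)+\sum_i\big(2\log|\cX|-H(X_iY_i|Z_i)\big)&\le2n\log|\cX|-H(X|Y)-H(Y|X)\\
&\le2\big(2n\log|\cX|-H(XY)\big).
\end{align*}
Adding the message terms proves the lemma.
\end{proof}

\begin{proposition}\label{prop:repetition}
For an irreducible product basis there is a $\kappa>0$ such that $\gamma_n\le2^{-\kappa n}$ for all $n$.
\end{proposition}
\begin{proof}
Choose unit vectors $(\ket{u_x})_{x\in\cX}$ in $\C^d$ whose projections span the Hermitian matrices and average to $I/d$. A union of suitable orthonormal bases will do. The measurement
\[
\cM(\rho)(x)=\frac d{|\cX|}\bra{u_x}\rho\ket{u_x}
\]
is injective and maps $I/d$ to the uniform distribution $U$. Fix an affine left inverse $\cR$ of $\cM$, mapping distributions on $\cX$ to Hermitian matrices of trace one. Put $p_t^A=\cM(\ketbra{a_t}{a_t})$ and $p_t^B=\cM(\ketbra{b_t}{b_t})$. For $t\in\cT^n$ the same symbols denote the product distributions.

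Consider a discrimination protocol with success probability $S>0$. We may assume that it is trace preserving, that Alice speaks in the odd rounds and Bob in the even rounds, and that the guess is a function $g=(g_1,\ldots,g_n)$ of the transcript. Let $A_m\otimes B_m$ be the POVM element of the transcript $m$, and put $\rho_m=A_m/\Tr A_m$ and $\sigma_m=B_m/\Tr B_m$.

Run the protocol on $\bigotimes_i\ket{u_{X_i}}\otimes\bigotimes_i\ket{u_{Y_i}}$, with $X,Y$ independent and uniform on $\cX^n$. Let $P$ be the joint distribution of $X$, $Y$ and the transcript $T$. Under $P$, the odd messages are generated from $X$ and the earlier messages, and the even messages from $Y$ and the earlier messages. We have
\[
P(m)=d^{-2n}\Tr A_m\Tr B_m,\qquad P(x,y|m)=\cM^{\otimes n}(\rho_m)(x)\,\cM^{\otimes n}(\sigma_m)(y).
\]
Put $p_m=p^A_{g(m)}\otimes p^B_{g(m)}$ and $\beta_m=\sum_{x,y}\sqrt{P(x,y|m)p_m(x,y)}$. Since a measurement cannot decrease the fidelity,
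\[
S=\sum_mP(m)\bra{a_{g(m)}}\rho_m\ket{a_{g(m)}}\bra{b_{g(m)}}\sigma_m\ket{b_{g(m)}}\le\sum_mP(m)\beta_m^2=:S'.
\]

Define a new distribution by
\[
Q(m)=\frac{P(m)\beta_m^2}{S'},\qquad Q(x,y|m)=\frac{\sqrt{P(x,y|m)p_m(x,y)}}{\beta_m}.
\]
In what follows, entropies and conditional relative entropies are computed under $Q$. Put $\Theta=D(Q_{XY|T}\Vert p_T)$. Substituting the definition of $Q$ gives $D(Q\Vert P)+\Theta=-\log S'$. The chain rule and the form of $P$ give $\mathsf d(X,Y)\le D(Q\Vert P)$. Hence
\begin{equation}\label{eq:budget}
\mathsf d(X,Y)+\Theta\le-\log S.
\end{equation}

Let $\Theta_i^A=D(Q_{X_i|Z_iT}\Vert p^A_{g_i(T)})$ and $\Theta_i^B=D(Q_{Y_i|Z_iT}\Vert p^B_{g_i(T)})$. By convexity and the chain rule,
\[
\sum_i\Theta_i^A\le\sum_iD(Q_{X_i|X_{<i}YT}\Vert p^A_{g_i(T)})=D(Q_{X|YT}\Vert p^A_{g(T)})\le\Theta.
\]
The same argument in the reverse order of coordinates gives $\sum_i\Theta_i^B\le\Theta$. By Lemma \ref{lem:chain} and \eqref{eq:budget}, there is an index $i$ with
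\[
\mathsf d(X_i,Y_i|Z_i)+\Theta_i^A+\Theta_i^B\le\xi,\qquad\text{where }\xi=-\frac2n\log S.
\]

Let $Q'$ be the distribution \eqref{eq:protocol} built from the marginal of $Q$ on $Z_i,X_i,Y_i,T$. Under $Q'$, the variables $X_i$ and $Y_i$ are independent given $Z_i,T_{\le r}$. Denote their conditional distributions by $\mu_r$ and $\nu_r$. These form a martingale starting at $(U,U)$, in which only one component moves in each round. By Pinsker's inequality, $Q'$ is within $\ell^1$-distance $\sqrt{2\xi}$ of the marginal of $Q$. Writing $W=(Z_i,T)$, and applying Pinsker's inequality to $\Theta_i^A$ as well, we get
\[
\mathbb E_{Q'}\norm{\mu_L-p^A_{g_i(T)}}_1=\norm{Q'_{X_iW}-Q'_W\,p^A_{g_i(T)}}_1\le2\sqrt{2\xi}+\norm{Q_{X_iW}-Q_W\,p^A_{g_i(T)}}_1\le3\sqrt{2\xi}.
\]
The same bound holds for $\nu_L$ and $p^B_{g_i(T)}$.

With $\Gamma$ from Lemma \ref{lem:witness}, the function $\hat\Gamma(\mu,\nu)=\Gamma(\cR(\mu),\cR(\nu))$ is separately convex and vanishes at every $(p_t^A,p_t^B)$. It has a finite Lipschitz constant $K$ for the $\ell^1$-norm, which depends neither on $n$ nor on the protocol. Applying Jensen's inequality in each round, we conclude that
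\[
0<\hat\Gamma(U,U)\le\mathbb E_{Q'}\hat\Gamma(\mu_L,\nu_L)\le6K\sqrt{2\xi}.
\]
Thus $\xi$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domino}]
Take $\kappa$ from Proposition \ref{prop:repetition} for the domino basis. Since $\gamma_n\ge9^{-n}$, we have $3^{-n}\le2^{-\kappa n/4}$. Choose $\delta\in(0,1/2]$ with $h(\delta)+2\delta\log3\le\kappa/4$. For every prime $q\ge3^{52/\delta}$, Theorem \ref{thm:reduction} gives
\[
\sqrt{F_n(M,M')}\le8\max\{1,M/M'\}\,2^{-\kappa n/4}.
\]
This is the claim with $c=\kappa/2$.
\end{proof}

\section{Spectral points of every order}
From now on $\ket\psi$ and $\ket\phi$ are the states \eqref{eq:states}, with $q$ and $c$ as in Theorem \ref{thm:domino}. Theorems \ref{thm:JV} and \ref{thm:domino} already imply that some spectral point is larger on $\ket\phi$ than on $\ket\psi$. We now show that its order can be prescribed. The idea is to tensor $\ket\psi$ with a weighted GHZ state that is cheap at the prescribed order and valuable at all orders away from it.

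\begin{theorem}\label{thm:order}
For every $\alpha\in(0,1)$
\begin{equation}
c\min\Big\{\alpha,\frac{1-\alpha}2\Big\}\le\max_{\substack{f\in\Delta(\cS_3)\\ \alpha(f)=\alpha}}\log\frac{f(\ket\phi)}{f(\ket\psi)}\le(\log9)\min\Big\{\alpha,\frac{1-\alpha}2\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
The factors of the operator $K_1$ in \eqref{eq:sepkraus} are contractions, so $\ket\psi\loccto\frac13\ket\phi$. We also have $\ket\psi\otimes\ket{G_3}\loccto\ket\phi$: the GHZ state lets Bob teleport his qutrit to Alice, who measures $t$ and announces it. Hence every $f\in\Delta(\cS_3)$ satisfies
\begin{equation}\label{eq:upper}
f(\ket\phi)\le\min\{9^{\alpha(f)},3^{1-\alpha(f)}\}\,f(\ket\psi).
\end{equation}
This is the upper bound.

For the lower bound, let $\lambda>1$ and suppose that $f(\ket\phi)<\lambda f(\ket\psi)$ for every $f$ of order $\alpha$. Put
\[
s=\frac{1-\alpha}\alpha,\qquad\theta=\min\{1,s/2\}.
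\]
We will show that $\log\lambda\ge c\alpha\theta$. This suffices, because the points of order $\alpha$ form a compact set and $\alpha\theta=\min\{\alpha,(1-\alpha)/2\}$.

The set $\{f: f(\ket\phi)\ge\lambda f(\ket\psi)\}$ is compact and contains no point of order $\alpha$. So there is an $\eta>0$ such that $|\alpha(f)/\alpha-1|\ge\eta$ on this set. Fix a positive integer $m$, put $L=\lceil\lambda^m\rceil$, and choose an integer $K$ with $K^\eta\ge9^m$. Let
\[
\ket\chi=K^{s/2}\ket{G_1}\oplus K^{-s/2}\ket{G_{K^2}}.
\]
By \eqref{eq:ghzvalue},
\[
f(\ket\chi)=(K^y+K^{-y})f(\ket{G_K}),\qquad\text{where }y=\alpha(f)/\alpha-1.
\]
It follows that
\[
L\,f(\ket\psi)^mf(\ket\chi)\ge f(\ket\phi)^mf(\ket{G_K})\qquad\text{for all }f\in\Delta(\cS_3).
\]
Indeed, if $f(\ket\phi)<\lambda f(\ket\psi)$, the factor $L$ is enough. Otherwise $K^y+K^{-y}\ge9^m$, and \eqref{eq:upper} applies.

We now use part 3 of Theorem \ref{thm:JV} with $l$ copies, and put $n=ml$. We expand $\ket\chi^{\otimes l}$ by the binomial theorem and replace each binomial coefficient by $2^l$, which can only increase the source in the LOCC preorder. The result is
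\begin{equation}\label{eq:conversion}
\bigoplus_{w=0}^l\ket{\Psi_w}\loccto\ket\Phi,\qquad\ket{\Psi_w}=\sqrt{N_w}\ket\psi^{\otimes n}\otimes\ket{G_{M_w}},\qquad\ket\Phi=\ket\phi^{\otimes n}\otimes\ket{G_{K^l}}.
\end{equation}
Here $M_w=EK^{2w}$ and $N_w=EK^{s(l-2w)}$, for an integer $E=2^{o(l)}(2L)^l$. In terms of $\mu_w=M_w/K^l$ we have
\begin{equation}\label{eq:norms}
N_w=E^{1/\alpha}\mu_w^{-s}.
\end{equation}

The summands with small $\mu_w$ have large norm, but Charlie can remove them. This uses the fact that his dimension is $q^2$ in both $\ket\psi$ and $\ket\phi$. Call $w$ \emph{small} if $\mu_w\le1/(2l+2)$. Charlie's local spaces in the small summands have total dimension at most $q^{2n}K^l/2$, which is half of his output dimension. For each transcript $x$ of a protocol realizing \eqref{eq:conversion}, let $\Pi_x$ be the projection onto the image of these spaces under his Kraus operator. Append a final step in which he applies $I-\Pi_x$. This gives a new LOCC protocol, whose Kraus operators $K'_x$ annihilate all small summands.

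In the original protocol the transcript $x$ produces $c_x\ket\Phi$, where $\sum_x|c_x|^2=1$. Charlie's marginal of $\ket\Phi$ is maximally mixed, so $\bra\Phi(I-\Pi_x)\ket\Phi\ge1/2$. Restricted to the local spaces of one summand, the new protocol is again an LOCC protocol. By the triangle inequality in $\ell^2$,
\begin{equation}\label{eq:sum}
\frac12\le\Big(\sum_x\Big|\sum_w\bra\Phi K'_x\ket{\Psi_w}\Big|^2\Big)^{1/2}\le\sum_{w\text{ not small}}\sqrt{N_wF_n(M_w,K^l)}.
\end{equation}

Since $F_n\le1$ and $\theta\le1$, we have $F_n\le F_n^\theta$. Using Theorem \ref{thm:domino}, equation \eqref{eq:norms} and $2\theta\le s$, we find for every $w$ that is not small
\[
N_wF_n(M_w,K^l)\le64E^{1/\alpha}\mu_w^{-s}\max\{1,\mu_w\}^{2\theta}2^{-c\theta n}\le64E^{1/\alpha}(2l+2)^s2^{-c\theta n}.
\]
We insert this in \eqref{eq:sum}, take logarithms, divide by $l$ and let $l\to\infty$. This gives $\log(2\lceil\lambda^m\rceil)\ge c\alpha\theta m$. As $m$ was arbitrary, $\log\lambda\ge c\alpha\theta$.
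\end{proof}

\begin{corollary}
For $0\le r<c$ we have $E^*(r,\psi,\phi)<1$. Moreover, for any normalized tripartite state $\ket\zeta$, the probability of converting $\ket\psi^{\otimes n}\otimes\ket\zeta$ exactly into $\ket\phi^{\otimes n}\otimes\ket\zeta$ by LOCC is at most $2^{-cn}$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:order} gives a point $f$ of order $1/3$ with $f(\ket\phi)\ge2^{c/3}f(\ket\psi)$. Inserting it in \eqref{eq:rate} proves the first statement. If the conversion succeeds with probability $p$, then $f(\ket\psi)^nf(\ket\zeta)\ge p^{1/3}f(\ket\phi)^nf(\ket\zeta)$. Since $f(\ket\zeta)>0$, the second statement follows.
\end{proof}

\begin{remark}\label{rem:known}
Vrana's spectral points $F^{\alpha,\theta}$ \cite{Vrana} are indexed by an order $\alpha$ and a probability distribution $\theta$ on the parties. They include the exponentiated R\'enyi entropies of the one-party marginals. By \cite[eq.~(2) and Proposition 3.4]{Vrana}, a unit vector with marginals $\rho_j$ on spaces of dimension $d_j$ satisfies
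\[
(1-\alpha)\sum_j\theta_jH(\rho_j)\le\log F^{\alpha,\theta}\le(1-\alpha)\sum_j\theta_j\log d_j.
\]
Each marginal of $\ket\psi$ has entropy at least $2\log q$, by \cite{GG} applied to $\ket\psi\septo\ket\phi$ across the corresponding cut. Each local dimension of $\ket\phi$ is $q^2$. So $F^{\alpha,\theta}(\ket\psi)\ge F^{\alpha,\theta}(\ket\phi)$, and the maximizers in Theorem \ref{thm:order} do not belong to this family.
\end{remark}

Combining Proposition \ref{prop:easy} with Theorem \ref{thm:order} answers the question of the introduction for every order and every number of parties.

\begin{theorem}
Let $k\ge2$ and $\alpha\in[0,1]$. All points of order $\alpha$ in $\Delta(\cS_k)$ are monotone under separable operations if and only if $k=2$ or $\alpha\in\{0,1\}$.
\end{theorem}
\begin{proof}
One direction is Proposition \ref{prop:easy}. Let $k\ge3$ and $0<\alpha<1$, and take $f\in\Delta(\cS_3)$ of order $\alpha$ with $f(\ket\phi)>f(\ket\psi)$. Merging the parties $3,\ldots,k$ is a monotone semiring homomorphism $\cS_k\to\cS_3$. Its composition with $f$ is a point of order $\alpha$ in $\Delta(\cS_k)$. This point increases under the separable conversion \eqref{eq:sepkraus}, in which the additional parties hold trivial systems.
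\end{proof}

\begin{thebibliography}{99}
\bibitem{Strassen} V.~Strassen, ``The asymptotic spectrum of tensors,'' \emph{J. Reine Angew. Math.}, vol.~384, pp.~102--152, 1988.
\bibitem{JV} A.~K. Jensen and P.~Vrana, ``The asymptotic spectrum of LOCC transformations,'' arXiv:1807.05130, 2018.
\bibitem{GG} V.~Gheorghiu and R.~B. Griffiths, ``Separable operations on pure states,'' \emph{Phys. Rev. A}, vol.~78, 020304, 2008.
\bibitem{BDF} C.~H. Bennett, D.~P. DiVincenzo, C.~A. Fuchs, T.~Mor, E.~Rains, P.~W. Shor, J.~A. Smolin, and W.~K. Wootters, ``Quantum nonlocality without entanglement,'' \emph{Phys. Rev. A}, vol.~59, pp.~1070--1091, 1999.
\bibitem{Vrana} P.~Vrana, ``A family of multipartite entanglement measures,'' arXiv:2008.11108, 2020.
\bibitem{BV} D.~Bug\'ar and P.~Vrana, ``Explicit error bounds for entanglement transformations between sparse multipartite states,'' arXiv:2309.11429, 2023.
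\bibitem{CLMO} A.~M. Childs, D.~Leung, L.~Man\v{c}inska, and M.~Ozols, ``A framework for bounding nonlocality of state discrimination,'' arXiv:1206.5822, 2012.
\bibitem{CD} E.~Chitambar and R.~Duan, ``Nonlocal entanglement transformations achievable by separable operations,'' arXiv:0811.3739, 2008.
\bibitem{HSK} M.~Hebenstreit, C.~Spee, and B.~Kraus, ``Maximally entangled set of tripartite qutrit states and pure state separable transformations which are not possible via local operations and classical communication,'' \emph{Phys. Rev. A}, vol.~93, 012339, 2016.
\bibitem{CCL} E.~Chitambar, W.~Cui, and H.-K. Lo, ``Increasing entanglement by separable operations and new monotones for W-type entanglement,'' arXiv:1106.1208, 2011.
\bibitem{SE} S.~Shekhar and D.~Elkouss, ``An entanglement monotone for GHZ distillation,'' arXiv:2611.37558, 2026.
\bibitem{HHHO} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim, ``Secure key from bound entanglement,'' \emph{Phys. Rev. Lett.}, vol.~94, 160502, 2005.
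\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{AH} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, pp.~159--180, 1986.
\bibitem{AK} S.~Akibue and G.~Kato, ``Bipartite discrimination of independently prepared quantum states as a counterexample to a parallel repetition conjecture,'' arXiv:1802.00160, 2018.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\end{thebibliography}
\end{document}
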